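# Slow Supervision: How the EM Algorithm Learns the Optimal Predictive Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The supervised EM (SEM) method of Jiang, Li, Tong, and Zhou (2024) extracts one predictive factor by letting the target load only on the first of $r$ latent factors. These zeros leave the maximized likelihood unchanged, so they can affect the forecast only through the algorithm. We derive the path of the algorithm for a fixed number of factors of common strength $n\to\infty$, residuals with bounded covariance norm, and a start near the factor space. For any zero pattern on finitely many variables, the loadings follow an explicit differential equation. When the start is orthonormal and the in-sample $R^2$ satisfies $n^{-2}\ll R^2\ll1$, they rotate as a rigid body. Correcting the direction of the SEM factor then takes order $n/R^2$ iterations, with sharp constants. Without the zeros, one iteration gives the right forecast. For $N$ predictors, $T=o(N^2)$ periods, pervasive factors and a Gaussian target with $R^2$ of order $1/T$, we obtain the limit law of the forecast loss along the whole path. For $o(NT)$ iterations, SEM reproduces its starting value, which leans toward the weakest factors. At convergence, its single factor costs exactly $r$ degrees of freedom.

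**Key Words:** Expectation-Maximization method, Supervised dimension reduction, Zero restrictions, Weak predictability

**JEL:** C38; C53; C63.

## 1 Introduction

Forecasters with many predictors usually compress them into a few factors, and supervised methods use the target to guide the compression (Kelly and Pruitt, 2015; Giglio, Xiu, and Zhang, 2023). Jiang, Li, Tong, and Zhou (2024), henceforth JLTZ, observe that one factor is always enough for a linear target. They append the target to the panel, set all but one of its loadings to zero, and run the EM algorithm. They regard the zeros as the source of supervision, and they attribute the method's accuracy to having fewer parameters to estimate.

In this paper, we ask what the zeros do. Any fitted factor model can be rotated to satisfy them without changing its likelihood or its forecast. They matter only because EM has to carry out that rotation itself. The question is how it does so, how long it takes, and what it forecasts in the meantime.

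The answer has a mechanical form. Place each predictor at its loading vector and give it a mass equal to its idiosyncratic precision. For a weakly predictable target in a large panel, EM moves this cloud as a rigid body in a viscous medium. The target supplies the only torque, while every predictor adds resistance. With two factors, halving the tangent of the angle between the SEM factor and its final direction takes asymptotically

$$
\log 2\cdot\frac{\operatorname{tr}(\Lambda'\Omega^{-1}\Lambda)}{R^2}
$$

iterations, where $\Lambda$ and $\Omega$ hold the loadings and idiosyncratic variances. A more informative panel therefore makes supervision slower.

We then study the forecast. The starting value of JLTZ is already accurate when $nR^2\to\infty$. When $nR^2$ is bounded it can be inaccurate, and a correction takes at least order $n^2$ iterations. With pervasive factors, this case includes $R^2$ of order $1/T$, a natural model for monthly returns. With weaker factors, the start can be the weakest factor in the panel regardless of the target.

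Our paper contributes to the literature on EM for factor models, which goes back to Rubin and Thayer (1982). Bai and Li (2012) and Barigozzi and Luciani (2020) give large-panel theory for the resulting estimators. He and Liu (2010) document slow convergence under zero restrictions in a numerical example, Liu, Rubin, and Wu (1998) accelerate EM by relaxing normalizations, and Mallik (2026) studies local rates modulo rotations.

The closest work concerns low noise. Bermond and Cardoso (1999) and Petersen, Winther, and Hansen (2005) expand an EM step in the noise variance and find that the loadings nearly freeze, with a gradient step as the leading correction. Opschoor and van Dijk (2025) show such stagnation in dynamic factor models. Our Theorem 1 develops this idea into a limit for the path in a growing panel with estimated variances. Theorem 2 identifies a second, slower motion, whose step can be smaller than the remainder of a first-order expansion. To our knowledge, this rotation law and its consequences for forecasting are new.

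Section 2 derives the dynamics, Section 3 studies the forecasts, and Section 4 concludes. All proofs are in the appendix.

## 2 Supervised EM Dynamics

We first state the algorithm and an exact identity for its steps. We then derive its limits and compare it with unrestricted EM.

### 2.1 The model

Consider $N$ predictors, $m$ targets and $r$ factors with identity covariance:

$$
x_t=\Lambda f_t+e_t,\qquad y_{jt}=\beta_j'f_t+\varepsilon_{jt}.
$$

All variables are centered. The working error variances are a diagonal matrix $\Omega$ and scalars $\sigma_j^2$. Target $j$ may load only on the factors selected by $J_j$, a matrix made of some columns of $I_r$.

SEM is the case $m=1$, $J_1=\iota$, where $\iota$ is the first column of $I_r$. We then drop the index $j$ and take $r\ge2$. Unrestricted EM has $J_j=I_r$. Triangular normalizations, as in Geweke and Zhou (1996), are also of this form.

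Let $X$ be the $N\times T$ predictor matrix divided by $\sqrt T$, and scale each target $y_j\in\mathbb R^T$ to unit length.

**Algorithm 1** (EM with zero restrictions). Start from a $T\times r$ score matrix $P_0$ and $V_0=0$. For $s=0,1,\dots$:

1. Put $Q_s=P_s'P_s+V_s$ and compute
$$
\Lambda_s=XP_sQ_s^{-1},\qquad \Omega_s=\operatorname{diag}(XX'-\Lambda_sQ_s\Lambda_s'),
$$
$$
\beta_{js}=J_j(J_j'Q_sJ_j)^{-1}J_j'P_s'y_j,\qquad \sigma_{js}^2=1-\beta_{js}'Q_s\beta_{js}.
$$
2. Compute
$$
V_{s+1}=\Big(I+\Lambda_s'\Omega_s^{-1}\Lambda_s+\sum_j\frac{\beta_{js}\beta_{js}'}{\sigma_{js}^2}\Big)^{-1},\qquad
P_{s+1}=\Big(X'\Omega_s^{-1}\Lambda_s+\sum_j\frac{y_j\beta_{js}'}{\sigma_{js}^2}\Big)V_{s+1}.
$$

After $s$ iterations, the forecast of standardized target $j$ at a new $x$ is $w_{js}'x$, where

$$
w_{js}=\Omega_s^{-1}\Lambda_s(I+\Lambda_s'\Omega_s^{-1}\Lambda_s)^{-1}\beta_{js}.
$$

These are the EM steps of Rubin and Thayer (1982). The variance update printed in JLTZ lacks a matrix factor that the EM update contains. We analyze the EM update and make no claim about the printed variant.

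### 2.2 The role of the zero restrictions

With one target, choose an orthogonal $U$ such that $U'\beta$ is a multiple of $\iota$. Then $(\Lambda U,U'\beta)$ satisfies the SEM restrictions and has the same likelihood and forecast as $(\Lambda,\beta)$. This is the usual rotational indeterminacy (Anderson and Rubin, 1956). The restrictions do change the steps, as the next identity shows.

**Proposition 1.** *Let $\gamma_{js}=Q_{s+1}^{-1}P_{s+1}'y_j$, the loading that an unrestricted update would give target $j$. Whenever the iterates are defined,*

$$
\Lambda_s'\Omega_s^{-1}(\Lambda_{s+1}-\Lambda_s)=I-Q_{s+1}^{-1}-\sum_j\frac{\beta_{js}(\gamma_{js}-\beta_{js})'}{\sigma_{js}^2}.\tag{1}
$$

The antisymmetric part of the left side is the angular momentum of the loading cloud. Since $I-Q_{s+1}^{-1}$ is symmetric, the predictors exert exactly zero torque. Similar consequences of symmetry are familiar for gradient descent (Kunin et al., 2021).

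### 2.3 Asymptotic properties

The results of this section are deterministic statements about a sequence of data sets, with $r$ and $m$ fixed. We write $\|\cdot\|$ for the spectral norm and $L^{-\top}$ for $(L')^{-1}$. The number $C$ is a fixed constant.

**Assumption A.** There are $n\to\infty$ and a $T\times r$ matrix $F$ with $F'F=I$ such that $\Lambda_*=XF$ and $E=X-\Lambda_*F'$ satisfy:

- A.1. The eigenvalues of $\Sigma=\Lambda_*'\Lambda_*$ lie in $[n/C,Cn]$, and the rows of $\Lambda_*$ have norm at most $C$.
- A.2. $\|E\|\le C$, and the rows of $E$ have norm at least $1/C$.

Pervasive factors have $n=N$, but $n$ may grow arbitrarily slowly. Condition A.2 holds with probability tending to one when $N/T$ is bounded and the errors are independent Gaussian with variances bounded above and below. It also allows correlated errors.

Define

$$
\Omega_*=\operatorname{diag}(EE'),\qquad \Pi=\tfrac1n\Lambda_*'\Omega_*^{-1}\Lambda_*,\qquad K=\Omega_*^{-1}\Lambda_*(n\Pi)^{-1}.
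$$

Then $\widehat F=X'K$ contains the GLS factor estimates. Put $b_j=\widehat F'y_j$ and $\rho^2=\sum_j\|b_j\|^2$. With one target, $\rho^2$ is the $R^2$ of the regression on all $r$ GLS factors and $Kb$ is its weight vector, both up to a relative error $O(1/n)$.

**Assumption B.** $\max_j\|b_j\|\le1-1/C$ and $n\rho\to\infty$.

**Assumption C.** The singular values of $P_0$ lie in $[1/C,C]$, and $\|(I-FF')P_0\|\le Cn^{-1/2}$.

We track the $r\times r$ matrix $L_s=K'\Lambda_s$. The fitted loadings are close to $\Lambda_*L_s$, and the fitted factors to $\widehat FL_s^{-\top}$. Let $p_j(L)$ be the orthogonal projection of $b_j$ on the column space of $L^{-\top}J_j$, and set

$$
\Xi(L)=\sum_j\frac{p_j(b_j-p_j)'}{1-\|p_j\|^2},\qquad \Phi(L)=(LL')^{-1}-I-\Xi(L).
$$

**Theorem 1.** *Under Assumptions A–C, the equation*

$$
\dot L=\Pi^{-1}\Phi(L)L,\qquad L(0)=L_0,\tag{2}
$$

*has a solution for all $\tau\ge0$. For each fixed $\bar\tau$, uniformly in $1\le s\le\bar\tau n$, we have $L_s=L(s/n)+O(n^{-1/2})$ and*

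$$
w_{js}=Kp_j(L_s)+O(\rho/n).\tag{3}
$$

For SEM, $\|Kb\|$ is of order $\rho/\sqrt n$, so the error in (3) is relatively small. The forecast is the $r$-factor regression with its slope projected on one line.

When $\rho$ is small and the start is orthonormal, nothing visible happens in $n$ iterations. The next theorem finds the motion on a longer scale.

**Theorem 2.** *Suppose Assumptions A–C hold, $P_0'P_0=I$ and $\rho\to0$. Put $\zeta=\rho^2+1/n$ and $\delta=\rho^2+n^{-1/2}+(n\rho)^{-2}$.*

*(a) Uniformly over all $s\ge1$, (3) holds and $L_sL_s'=I+O(\zeta)$. The change in all parameters from iteration $s$ to $s+1$ has Frobenius norm $O(\zeta/\sqrt n)$.*

*(b) Let $U(0)$ be the orthogonal matrix nearest to $L_0$, and let*

$$
\dot U=W(U)U,\qquad \Pi W+W\Pi=\rho^{-2}\sum_j(b_jp_j'-p_jb_j'),\tag{4}
$$

*where $W$ is antisymmetric and $p_j=p_j(U)$. For each fixed $\bar\tau$, uniformly in $s\le\bar\tau n/\rho^2$,*

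$$
L_s=U(s\rho^2/n)+O(\delta).
$$

The map $W\mapsto\Pi W+W\Pi$ is the inertia operator of an $r$-dimensional rigid body (Manakov, 1976). In (4), torque determines velocity rather than acceleration.

For SEM, let $a_s$ be the unit vector along $L_s^{-\top}\iota$. Let $\varphi_s\in[0,\pi/2]$ be the angle between the lines through $a_s$ and $b$, so that $\|b-p(L_s)\|=\rho\sin\varphi_s$. Let $\pi_1\ge\dots\ge\pi_r$ be the eigenvalues of $\Pi$.

**Corollary 1.** *Consider SEM under Assumptions A–C, with $P_0'P_0=I$ and $\tan\varphi_0\le C$.*

*(a) If $\rho\to0$, then uniformly over all $s$,*

$$
e^{-s\rho^2/[n(\pi_{r-1}+\pi_r)]}\tan\varphi_0-O(\delta)\;\le\;\tan\varphi_s\;\le\;e^{-s\rho^2/[n(\pi_1+\pi_2)]}\tan\varphi_0+O(\delta).
$$

*(b) If also $\tan\varphi_0\ge1/C$, the first $s$ with $\tan\varphi_s\le\frac12\tan\varphi_0$ is of exact order $n/\rho^2$, whether or not $\rho\to0$.*

**Remark 1.** Each bound in (a) is attained when $a_0$ and $b$ lie in the plane of the two corresponding eigenvectors of $\Pi$. For $r=2$ the bounds coincide. With $n(\pi_1+\pi_2)=50$ and $R^2=2\%$, the asymptotic half-life is about 1,730 iterations.

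### 2.4 Comparison with unrestricted EM

Without zeros, $p(L)=b$ for every $L$. Equation (3) then gives $w_1=Kb+O(\rho/n)$, so one iteration produces the forecast that SEM approaches over order $n/\rho^2$ iterations. This yields a simple remedy, in the spirit of parameter expansion (Liu, Rubin, and Wu, 1998): run EM without the zeros, and rotate once at the end to display the single factor.

The usual convergence check can miss the problem. By Theorem 2(a), any tolerance on parameter changes that is much larger than $\zeta/\sqrt n$ is met by the second iteration, whatever the angle $\varphi_0$.

## 3 Forecasting Analysis

We now identify the starting direction and use it to derive the forecast loss.

### 3.1 The starting value

JLTZ initialize as follows. Let $u=Xy/\|Xy\|$, and let $H$ hold the top $r-1$ unit eigenvectors of $X'(I-uu')X$. Let $g$ be the top unit eigenvector of $(I-HH')X'X(I-HH')$. Then $P_0=[g,H]$. We use this start throughout Section 3.

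Decompose $Xy=\Lambda_*c+v$ with $\Lambda_*'v=0$, and put $\nu=\|v\|^2$.

**Proposition 2.** *Suppose Assumption A holds and $\nu>0$. Then $P_0$ is orthonormal and satisfies Assumption C. If the two smallest eigenvalues of $(\Sigma^{-1}+cc'/\nu)^{-1}$ differ by at least $n/C$, then up to sign and an error $O(n^{-1/2})$,*

$$
a_0\ \text{ is the top eigenvector of }\ cc'+\nu\Sigma^{-1}.
$$

*In particular, $\varphi_0\to0$ if $n\rho^2\to\infty$.*

The term $cc'$ pulls the start toward the regression slope. The term $\nu\Sigma^{-1}$ pulls it toward the factors that explain the least variance in the panel.

### 3.2 Weakly predictable targets

**Assumption D.** $X$ and $F$ are nonrandom, and $y=\tilde y/\|\tilde y\|$, where $\tilde y=F\theta+\varepsilon$ and $\varepsilon\sim\mathcal N(0,I_T)$. A new observation, independent of $\varepsilon$, has predictors $x=\Lambda_*f+e$ and target $\theta'f/\sqrt T+\varepsilon_{\rm new}$. Here $\mathbb E ff'=I$, $\|\mathbb E ee'\|\le C$, and $\varepsilon_{\rm new}\sim\mathcal N(0,1)$ is independent of $(f,e)$.

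The population $R^2$ is about $\|\theta\|^2/T$ when this is small. In the original units the forecast is $\|\tilde y\|w_s'x/\sqrt T$. Let $\mathrm{MSFE}_s$ be its mean square error given the sample, and define

$$
\mathrm{Loss}_s=T(\mathrm{MSFE}_s-1),\qquad z=F'\tilde y\sim\mathcal N(\theta,I_r),\qquad \Gamma=\operatorname{tr}(\Omega_*)\Sigma^{-1}.
$$

Ignoring the predictors gives the loss $\|\theta\|^2$.

**Theorem 3.** *Suppose Assumptions A and D hold with $n=N$, $T/N^2\to0$ and $\theta$ fixed. Suppose $\Pi$ and $\Gamma$ converge, and denote the limits by the same letters. If $s\ge1$ and $s/(NT)\to\tau\in[0,\infty]$, then*

$$
\mathrm{Loss}_s\xrightarrow{d}\|a(\tau)a(\tau)'z-\theta\|^2.
$$

*Here $a(0)$ is the top unit eigenvector of $zz'+\Gamma$,*

$$
\dot a=Wa,\qquad \Pi W+W\Pi=(a'z)(za'-az'),
$$

*and $a(\infty)=z/\|z\|$. Let $\mathcal R_\tau(\theta)$ be the mean of the limit law.*

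*(a) For $\tau=\infty$ the law is $\chi_r^2$, so $\mathcal R_\infty(\theta)=r$.*

*(b) If $\Gamma$ is not a multiple of $I$, then $\sup_\theta\mathcal R_\tau(\theta)>r$ for every finite $\tau$.*

*(c) For a unit vector $h$, as $t\to\infty$,*

$$
\mathcal R_0(th)=r+\frac{\|(I-hh')\Gamma h\|^2+2(\operatorname{tr}\Gamma-r\,h'\Gamma h)}{t^2}+O(t^{-3}).
$$

Part (a) agrees with Theorem 1 of JLTZ for a fixed slope, whose $1/T$ term also involves all $r$ factors. Part (c) shows when stopping early helps. With unequal factor strengths and large $t$, it lowers the risk if the target loads on the weakest factor and raises it if the target loads on the strongest.

Part (b) rests on an elementary identity in the spirit of the theory of pretest estimators (Sclove, Morris, and Radhakrishnan, 1972). The identity also covers directions chosen by data-dependent stopping rules.

**Proposition 3.** *Under Assumption D, draw $\theta\sim\mathcal N(0,\kappa I_r)$. Let $a$ be any unit vector computed from $(X,\tilde y)$. Then*

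$$
\mathbb E\|aa'z-\theta\|^2=(1-\alpha)\,r+\alpha\,r\kappa,\qquad \alpha=\frac{\mathbb E\|z-aa'z\|^2}{\mathbb E\|z\|^2}\in[0,1].
$$

On this average, least squares on one chosen direction always lies between the $r$-factor regression and the forecast that ignores the predictors.

### 3.3 Weak factors

With weaker factors, slow supervision can cost all of the predictability.

**Corollary 2.** *Suppose Assumptions A and D hold, with $\|\theta\|\to\infty$, $n\|\theta\|^2/N\to0$ and $n^2\|\theta\|^2/T\to\infty$. Suppose the smallest eigenvalue of $\Sigma$ is at least $n/C$ below the next, with unit eigenvector $a_{\min}$. If $1\le s=o(nT/\|\theta\|^2)$, then $a_s=\pm a_{\min}+o_p(1)$.*

*If also $\theta\perp a_{\min}$, then $\mathrm{Loss}_s/\|\theta\|^2\to1$ in probability for SEM. After one iteration of unrestricted EM, the same ratio tends to zero.*

The rate conditions hold, for example, when $T=N$, $n=N^{3/4}$ and $\|\theta\|^2=N^{1/8}$.

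## 4 Conclusions

The zeros in SEM select a rotation and leave EM to reach it. In large panels with a weakly predictable target, EM does so by a rigid motion that takes order $n/R^2$ iterations. Well before that time, the forecast is determined by the starting value. Well after it, the forecast is the regression on all $r$ factors. Removing the zeros and rotating at the end gives that forecast at once and keeps the one-factor interpretation.

Our results are asymptotic. In a moderate panel, a tight tolerance may let the rotation finish, and we do not claim to know which stage produced the empirical results of JLTZ.

## Appendix A: Proofs

We omit the index $s$ and mark iteration $s+1$ by a plus sign. All bounds hold for large $n$, with constants that do not depend on $s$.

### A.1 Proof of Proposition 1

Step 2 of the algorithm gives

$$
(V^+)^{-1}P^{+\prime}=\Lambda'\Omega^{-1}X+\sum_j\beta_jy_j'/\sigma_j^2.
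$$

Multiply on the right by $P^+(Q^+)^{-1}$. Using $P^{+\prime}P^+=Q^+-V^+$, we get

$$
(V^+)^{-1}-(Q^+)^{-1}=\Lambda'\Omega^{-1}\Lambda^++\sum_j\beta_j\gamma_j'/\sigma_j^2.
$$

Substituting the definition of $V^+$ gives (1). ∎

### A.2 The expansion of one step

**Lemma 1.** *Suppose Assumptions A–C hold, and fix $M$. If $\|L_t\|,\|L_t^{-1}\|\le M$ for all $t\le s$, then iteration $s+1$ is defined and $L^+=L+O(1/n)$. If also $s\ge1$, then (3) holds and $Y=n(L^+-L)L^{-1}$ satisfies*

$$
\big(\Pi+O(1/n)\big)Y=\Phi(L)+S+O(\rho^2n^{-1/2}+n^{-2}),\tag{5}
$$

*where $S$ is symmetric and $S=O(1/n)$.*

*Proof.* Note that $EF=0$, $K'\Lambda_*=I$ and $\|K\|=O(n^{-1/2})$. Thus $\widehat F=F+D_*$, where $D_*=E'K=O(n^{-1/2})$.

Call $(P,V)$ *regular* if $P=(F+D)A'$ with

$$
F'D=0,\qquad \|D\|\le C_1n^{-1/2},\qquad \|A\|,\|A^{-1}\|\le C_1,\qquad 0\le V\le(C_1/n)I.
$$

By Assumption C the start is regular if $C_1$ is large. We show that regularity persists.

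*Step 1: the parameters at a regular state.* We have $XP=(\Lambda_*+ED)A'$ and $Q=AGA'$, where

$$
G=I+D'D+A^{-1}VA^{-\top}=I+O(1/n).
$$

Hence $\Lambda=(\Lambda_*+ED)G^{-1}A^{-1}$ and $L=(I+D_*'D)G^{-1}A^{-1}=A^{-1}+O(1/n)$. Define

$$
\bar\Lambda=\Lambda L^{-1}=(\Lambda_*+ED)(I+D_*'D)^{-1}.\tag{6}
$$

Then $\bar\Lambda=\Lambda_*+O(n^{-1/2})$ and $K'\bar\Lambda=I$.

Let $\lambda_i'$ and $e_i'$ be the rows of $\Lambda_*$ and $E$. Then

$$
\Omega_{ii}-\Omega_{*ii}=\|\lambda_i\|^2-(\lambda_i+D'e_i)'G^{-1}(\lambda_i+D'e_i)=O(\|\lambda_i\|/n+\|D'e_i\|).\tag{7}
$$

Summing squares gives $\|\Omega-\Omega_*\|_F=O(n^{-1/2})$. The diagonal of $\Omega$ is therefore bounded away from zero. Since the $\lambda_i$ are bounded,

$$
\Omega^{-1}\bar\Lambda=nK\Pi+O(n^{-1/2}).\tag{8}
$$

Consequently, both $\bar\Lambda'\Omega^{-1}\bar\Lambda$ and $\Lambda_*'\Omega^{-1}\bar\Lambda$ equal $n\Pi+O(1)$.

Put $d=\|D-D_*\|=O(n^{-1/2})$. The target update is

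$$
A'\beta_j=A'J_j(J_j'AGA'J_j)^{-1}J_j'A\,(F+D)'y_j,
$$

and $(F+D)'y_j=b_j+O(d)$. Therefore

$$
L^{-\top}\beta_j=p_j(L)+O(d+\rho/n),\qquad \sigma_j^2=1-\|p_j(L)\|^2+O(d+\rho/n).\tag{9}
$$

In particular, $\beta_j=O(\rho+n^{-1/2})$, and $\sigma_j^2$ is bounded away from zero.

*Step 2: the next state.* By (8) and (9),

$$
(V^+)^{-1}=L'(n\Pi+O(1))L,\qquad P^+=\big[F(n\Pi+O(1))+nD_*\Pi+R\big]LV^+,
$$

where $F'R=0$ and $R=O(n^{-1/2}+\rho)$. Reading off the components along and orthogonal to $F$ gives

$$
A^+=L^{-1}+O(1/n),\qquad D^+=D_*+O(\eta),\qquad \eta=n^{-3/2}+\rho/n.\tag{10}
$$

The leading terms of $A^+$, $(A^+)^{-1}$, $\sqrt nD^+$ and $nV^+$ have bounds that depend on $M$ but not on $C_1$. Choose $C_1$ above these bounds. The next state is then regular for large $n$, which closes the induction. Step 1 at the next state gives $L^+=L+O(1/n)$.

For $s\ge1$, (10) gives $d=O(\eta)$, and $\eta=O(\rho n^{-1/2})$ by Assumption B. Hence

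$$
w_j=\big(nK\Pi+O(n^{-1/2})\big)\big(n\Pi+O(1)\big)^{-1}L^{-\top}\beta_j=Kp_j(L)+O(\rho/n),
$$

which is (3).

*Step 3: the increment.* Let $s\ge1$. By (6) and (10), $\bar\Lambda^+-\bar\Lambda=O(\eta)$. Since $K'(\bar\Lambda^+-\bar\Lambda)=0$, (8) yields

$$
\bar\Lambda'\Omega^{-1}(\bar\Lambda^+-\bar\Lambda)=O(\eta n^{-1/2})=O(\rho^2n^{-1/2}+n^{-2}).
$$

Writing $\Lambda^+-\Lambda=\bar\Lambda(L^+-L)+(\bar\Lambda^+-\bar\Lambda)L^+$, we find that the left side of (1) is

$$
L'\big(\Pi+O(1/n)\big)YL+O(\rho^2n^{-1/2}+n^{-2}).
$$

On the right side, $\beta_j=L'p_j+O(\eta)$ and

$$
\gamma_j=(A^+)^{-\top}(G^+)^{-1}(F+D^+)'y_j=L'b_j+O(\eta).
$$

The sum in (1) is thus $L'\Xi(L)L+O(\rho^2n^{-1/2})$. Finally, $S=I-L^{-\top}(Q^+)^{-1}L^{-1}$ is symmetric, and it is $O(1/n)$ by (10). Multiplying (1) by $L^{-\top}$ on the left and $L^{-1}$ on the right gives (5). ∎

### A.3 Proof of Theorem 1

Let

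$$
\ell(L)=-\log|\det L|-\tfrac12\operatorname{tr}(LL')^{-1}-\tfrac12\sum_j\log(1-\|p_j(L)\|^2).
$$

Under a perturbation $dL=\xi L$, we have $d\|p_j\|^2=-2p_j'\xi(b_j-p_j)$. It follows that $d\ell=\operatorname{tr}(\Phi'\xi)$. Along (2), $\dot\ell=\operatorname{tr}(\Phi'\Pi^{-1}\Phi)\ge0$.

The last term of $\ell$ is bounded. The first two tend to $-\infty$ when a singular value of $L$ tends to zero or infinity. The solution therefore exists for all time, with $\|L\|,\|L^{-1}\|\le M/2$ for some constant $M$.

The vector field is uniformly Lipschitz on the set where $\|L\|,\|L^{-1}\|\le M$. Until the iterates leave this set, Lemma 1 gives $L_1=L_0+O(1/n)$ and, for $s\ge1$,

$$
L^+=L+n^{-1}\big[\Pi^{-1}\Phi(L)L+O(n^{-1/2})\big].
$$

The discrete Gronwall inequality gives $L_s-L(s/n)=O(n^{-1/2})$ up to the earlier of the exit time and $\bar\tau n$. This bound rules out an exit. Equation (3) follows from Lemma 1. ∎

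### A.4 Proof of Theorem 2

*(a)* Let $Z=LL'-I$. Since $P_0'P_0=I$, both $Z_0$ and $Z_1$ are $O(1/n)$. While $Z$ is small, Lemma 1 applies with $M=2$ and gives $Y=-\Pi^{-1}Z+O(\|Z\|^2+\zeta)$. From $L^+=(I+Y/n)L$,

$$
n(Z^+-Z)=Y+Y'+O(\|Y\|\|Z\|+\|Y\|^2/n).\tag{11}
$$

The map $Z\mapsto\Pi^{-1}Z+Z\Pi^{-1}$ is self-adjoint, with eigenvalues bounded above and away from zero. So for some constants $c_2,C_2>0$,

$$
\|Z^+\|_F\le(1-c_2/n)\|Z\|_F+C_2(\|Z\|_F^2+\zeta)/n.
$$

As $\zeta\to0$, induction gives $Z=O(\zeta)$ for all $s$. Hence Lemma 1 applies at every step, and $Y=O(\zeta)$ for $s\ge1$.

It remains to bound the parameter changes. For $s\ge1$ we have $L^+-L=O(\zeta/n)$ and $D^+-D=O(\eta)$, and $\eta=O(\zeta/\sqrt n)$. By (6) and (9), the changes in $\Lambda$, $\beta_j$ and $\sigma_j^2$ are $O(\zeta/\sqrt n)$. Step 2 of the lemma gives $A^{-1}VA^{-\top}=(n\Pi)^{-1}+O(n^{-2})$ for $s\ge1$, so $G^+-G=O(\eta/\sqrt n)$. Differencing the equality in (7) and summing squares gives $\|\Omega^+-\Omega\|_F=O(\eta)$.

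*(b)* Note that $\zeta^2=O(\rho^2\delta)$. Subtract from (5) its transpose, which removes $S$ and $(LL')^{-1}-I$ exactly. Together with (11), this gives

$$
\Pi Y-Y'\Pi=\sum_j(b_jp_j'-p_jb_j')+O(\rho^2\delta),\qquad Y+Y'=n(Z^+-Z)+O(\rho^2\delta).
$$

The map $Y\mapsto(\Pi Y-Y'\Pi,\,Y+Y')$ is a bijection onto pairs of an antisymmetric and a symmetric matrix, with bounded inverse. It sends an antisymmetric $W$ to $(\Pi W+W\Pi,0)$. Thus there is a bounded linear map $\mathcal K$, independent of $s$, such that

$$
Y=\rho^2W(L)+n\,\mathcal K(Z^+-Z)+O(\rho^2\delta).
$$

Here $W(L)$ is defined by (4) with $p_j=p_j(L)$.

We absorb the middle term by setting $\tilde L=(I-\mathcal K(Z))L=L+O(\zeta)$. For all $s\ge1$,

$$
\tilde L^+-\tilde L=\big[Y/n-\mathcal K(Z^+-Z)-\mathcal K(Z^+)Y/n\big]L=\frac{\rho^2}{n}\big[W(\tilde L)\tilde L+O(\delta)\big].\tag{12}
$$

The field $W(L)L$ is uniformly Lipschitz near the orthogonal group, and its flow preserves that group. The discrete Gronwall inequality completes the proof. ∎

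### A.5 Proof of Corollary 1

*(a)* Along (4), put $a=U\iota$, $h=b/\rho$ and $B=ha'-ah'$. Then

$$
\Pi W+W\Pi=(a'h)B,\qquad \|B\|_F^2=2\sin^2\varphi.
$$

On antisymmetric matrices, $W\mapsto\Pi W+W\Pi$ is self-adjoint with eigenvalues $\pi_i+\pi_j$, $i<j$. Hence

$$
\frac{d}{d\tau}(a'h)=\tfrac12\operatorname{tr}(W'B)=k\,(a'h)\sin^2\varphi,\qquad \frac1{\pi_1+\pi_2}\le k(\tau)\le\frac1{\pi_{r-1}+\pi_r}.
$$

Equivalently, $\frac{d}{d\tau}\tan\varphi=-k\tan\varphi$. If $a$ and $h$ lie in the plane of eigenvectors $i$ and $j$, the motion stays in that plane and $k=1/(\pi_i+\pi_j)$. This proves Remark 1.

Since (12) holds for all $s\ge1$, we may restart the comparison with (4) every $\lceil n/\rho^2\rceil$ iterations. Over each block, the flow shrinks $\tan\varphi$ by a factor bounded away from one, and the comparison adds an error $O(\delta)$. So $\tan\varphi_s$ stays bounded and the errors sum geometrically.

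*(b)* We argue along subsequences. If $\rho\to0$, use (a). Otherwise we may assume that $\Pi$, $b$ and $L_0$ converge, with $b\ne0$ and $L_0$ orthogonal in the limit. Theorem 1 and the bounded speed of (2) give the lower bound.

For the upper bound, it suffices to show that $\varphi(\tau)\to0$ along the limiting flow. By the monotonicity of $\ell$ and LaSalle's invariance principle, every limit point has $\Phi=0$. At such a point $\Xi$ is symmetric. Also $\Xi^2=0$, because $p\perp b-p$. Hence $\Xi=0$, $LL'=I$, and $p$ equals $0$ or $b$. The case $p=0$ would give $\ell=-r/2$, whereas $\varphi_0<\pi/2$ implies $\ell(L_0)>-r/2$. So $p=b$. ∎

### A.6 Proof of Proposition 2

The $r$th eigenvalue of $X'X$ is at least $n/C$. By interlacing, so are the eigenvalues that define $H$ and $g$. In particular, $g\perp H$. Multiply the eigenvector equations by $I-FF'$ and use $(I-FF')X'=E'$ and $\|X\|=O(\sqrt n)$. This gives $(I-FF')H=O(n^{-1/2})$, and then the same bound for $g$. Assumption C follows.

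By the Sherman–Morrison formula,

$$
\Lambda_*'(I-uu')\Lambda_*=\Sigma-\frac{\Sigma cc'\Sigma}{c'\Sigma c+\nu}=(\Sigma^{-1}+cc'/\nu)^{-1}.
$$

Therefore $X'(I-uu')X=F(\Sigma^{-1}+cc'/\nu)^{-1}F'+O(\sqrt n)$.

By Davis and Kahan (1970), a symmetric perturbation $\Delta$ moves the projection on a leading eigenspace of fixed dimension by $O(\|\Delta\|/\text{gap})$. Let $a$ be the top eigenvector of $cc'+\nu\Sigma^{-1}$. Then $HH'=F(I-aa')F'+O(n^{-1/2})$. Since $g\perp H$ and $g$ is close to the span of $F$, we get $F'g=\pm a+O(n^{-1/2})$. Step 1 of Lemma 1 gives $a_0=F'g+O(1/n)$.

Finally, $c=b+O(n^{-1/2})$ and $\nu\le\|Ey\|^2=O(1)$. If $n\rho^2\to\infty$, the smallest eigenvalue of $(\Sigma^{-1}+cc'/\nu)^{-1}$ is at most $\nu/\|c\|^2=o(n)$, while the next is at least $n/C$. The gap condition holds, and $cc'$ dominates $\nu\Sigma^{-1}$. Hence $\varphi_0\to0$. ∎

### A.7 Proof of Proposition 3

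Let $q=z-aa'z$, so that $q'z=\|q\|^2$. Then

$$
\|aa'z-\theta\|^2=\|z-\theta\|^2-\|q\|^2+2q'\theta.
$$

Since $\mathbb E(\theta\mid\tilde y)=\kappa z/(1+\kappa)$, the expectation is $r+\frac{\kappa-1}{\kappa+1}\mathbb E\|q\|^2$. Now use $\mathbb E\|z\|^2=r(1+\kappa)$. ∎

### A.8 Proofs of Theorem 3 and Corollary 2

*Common estimates.* By Assumption A.2, $\operatorname{tr}\Omega_*$ is of order $N$, and $N=O(T)$. In both settings $\|\tilde y\|^2/T\to1$ in probability. Since $X\tilde y=\Lambda_*z+E\varepsilon$,

$$
\|\tilde y\|b=z+O_p(n^{-1/2}),\quad \|\tilde y\|c=z+O_p(n^{-1/2}),\quad \|\tilde y\|^2\nu=(1+o_p(1))\operatorname{tr}\Omega_*.\tag{13}
$$

The last quantity is a Gaussian quadratic form with mean $\operatorname{tr}\Omega_*-O(1)$ and variance $O(N)$.

Thus $\rho\to0$ and $n\rho\to\infty$ in probability. To apply the deterministic results, realize $z-\theta$ as the same Gaussian vector for every sample size, and pass to subsequences along which the $o_p(1)$ terms vanish almost surely.

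By (3), $\Lambda_*'w_s=p(L_s)+O(\rho n^{-1/2})$ and $\|w_s\|=O(\rho n^{-1/2})$. Minkowski's inequality then gives, uniformly in $s\ge1$,

$$
\sqrt{\mathrm{Loss}_s}=\|a_sa_s'z-\theta\|+O_p\big((1+\|\theta\|)n^{-1/2}\big).\tag{14}
$$

For unrestricted EM, the same holds with $I$ in place of $a_sa_s'$.

*Theorem 3.* By (13),

$$
(\Sigma^{-1}+cc'/\nu)^{-1}=\operatorname{tr}(\Omega_*)\big(zz'+\Gamma+o_p(1)\big)^{-1}.
$$

Almost surely, $z$ is not orthogonal to the top eigenspace of $\Gamma$. The top eigenvalue of $zz'+\Gamma$ then exceeds that of $\Gamma$. By interlacing it is simple, and its eigenvector satisfies $a(0)'z\neq0$. Proposition 2 gives $a_0=\pm a(0)+o_p(1)$.

Moreover, $s\rho^2/n\to\tau\|z\|^2$. The limit law follows from (14), using Theorem 2(b) when $\tau<\infty$ and Corollary 1(a) when $\tau=\infty$. Part (a) is immediate.

For (b), $a(0)$ is parallel to $z$ only if $z$ is an eigenvector of $\Gamma$. This has probability zero when $\Gamma$ is not a multiple of $I$. By A.5, a positive angle stays positive for finite $\tau$. Proposition 3 with $\kappa>1$ then has $\alpha>0$, so the average of $\mathcal R_\tau$ exceeds $r$.

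For (c), first-order perturbation of the top eigenvector gives, for large $\|z\|$,

$$
a(0)a(0)'z=z+\psi(z)+O(\|z\|^{-3}),\qquad \psi(z)=\frac{\Gamma z}{\|z\|^2}-\frac{(z'\Gamma z)z}{\|z\|^4}.
$$

Expand $\psi$ around $th$ on the event $\|z-th\|\le t/2$, whose complement contributes an exponentially small amount. This gives

$$
\mathcal R_0(th)=r+\|\psi(th)\|^2+2\operatorname{div}\psi(th)+O(t^{-3}).
$$

Here $\psi(th)=(I-hh')\Gamma h/t$ and $\operatorname{div}\psi(th)=(\operatorname{tr}\Gamma-r\,h'\Gamma h)/t^2$. ∎

*Corollary 2.* By (13), $cc'/\nu=O_p(\|\theta\|^2/N)=o_p(1/n)$. Hence $(\Sigma^{-1}+cc'/\nu)^{-1}=\Sigma+o_p(n)$, and Proposition 2 gives $a_0=\pm a_{\min}+o_p(1)$. Since $s\rho^2/n\to0$ in probability, Theorem 2(b) gives the same for $a_s$. Both statements about the loss follow from (14) and $z=\theta+O_p(1)$. ∎
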